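\documentclass{article}

\usepackage[margin=1.5in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\cl}{\mathcal}
\newcommand{\bb}{\mathbb}
\newcommand{\dr}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the $L_2$-consistency of\\ nearest neighbor matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nearest neighbor matching (NNM) estimates a population mean from a biased sample by giving each unit with a missing response the response of the closest observed unit. Sharpnack proved that NNM is $L_2$-consistent in $\bb R^p$ when a R\'enyi divergence and a moment of the regression function are finite. We give a self-contained proof of little more than a page. It reduces the problem to two quantities: the error of a single match, and the probability that two units receive the same match. It uses neither the Efron--Stein inequality nor the limit theory of Voronoi cells. It also removes the need for densities and, when responses are noisy, for a finite chi-square divergence.
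\end{abstract}

\section{Introduction}

The units that we can measure often differ from the units that we care about. Suppose that a response $Y \in \bb R$ and covariates $X \in \bb R^p$ are recorded in a non-missing population with covariate law $N$. We want the mean of $Y$ in a missing population, with covariate law $M$, where only covariates are recorded. Inverse probability weighting does this using the density ratio $\dr M/\dr N$. Nearest neighbor matching (NNM) does not need that ratio: it fills in each missing response from the closest non-missing unit and takes the average.

Sharpnack \cite{sharpnack} showed that NNM is $L_2$-consistent even when the regression function is merely measurable and both it and the density ratio are unbounded. His proof bounds bias and variance separately, and controls the noise through the asymptotic moments of the measure of a Voronoi cell.

{\bf Contributions.} We reprove all three consistency theorems of \cite{sharpnack} without quoting any result about nearest neighbors. Two observations shorten the argument. (1) An average of matching errors is no larger in $L_2$ than a single one, however dependent they are, so no variance inequality is needed. (2) The noise vanishes because the matches of two distinct points converge to distinct limits and so eventually differ. This replaces the whole analysis of Voronoi cells. The only geometry left is Stone's classical inequality, which we prove in a few lines.

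\subsection{Main results}

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be iid with $X_j \sim N$ and regression function $\eta(x) = \bb E[Y_1 \mid X_1 = x]$. Independently, let $Z_1,Z_2,\ldots$ be iid from $M$, and write $Z = Z_1$. We observe the first $n$ pairs and $Z_1,\ldots,Z_m$. When responses are missing at random, the mean of the missing population is
\[
G := \int \eta \, \dr M = \bb E\, \eta(Z).
\]
In \cite{sharpnack} both laws have Lebesgue densities. In place of this, we assume throughout that \emph{$N$ has no atoms}.

Let $J(x)$ be the index of the point of $X_1,\ldots,X_n$ closest to $x$ in Euclidean distance, with ties going to the smallest index. We call $x^* := X_{J(x)}$ the \emph{match} of $x$; it depends on $n$. The Voronoi cells are $S_j := \{x : J(x) = j\}$. If $\hat M$ is the empirical measure of $Z_1,\ldots,Z_m$, then the NNM estimate is
\[
\hat G := \sum_{j=1}^n \hat M(S_j)\, Y_j = \frac 1m \sum_{i=1}^m Y_{J(Z_i)}.
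\]
We write $\|\cdot\|_r$ for the $L_r$ norm of a random variable and for the $L_r(N)$ norm of a Borel function. Fix $q_0,q_1 \in [1,\infty]$ with $1/q_0 + 1/q_1 = 1$.

\begin{assumption}
\label{as:ratio}
$M \ll N$, and $f := \dr M/\dr N$ satisfies $\|f\|_{q_0} < \infty$.
\end{assumption}

\begin{assumption}
\label{as:moment}
$\|\eta\|_{2q_1} < \infty$.
\end{assumption}

For $q_0 > 1$, Assumption \ref{as:ratio} says exactly that the R\'enyi divergence $D_{q_0}(M \| N)$ is finite. For $q_0 = 1$ it is weaker than the finite KL-divergence assumed in \cite{sharpnack}. By H\"older's inequality, $\bb E\,\eta^2(Z) \le \|f\|_{q_0}\|\eta\|_{2q_1}^2$, so $G$ and the variance $\bb V(\eta(Z))$ are finite.

{\bf Known $M$, noiseless $Y$.} If $Y_j = \eta(X_j)$ and $M$ is used in place of $\hat M$, the estimate is the \emph{1NN measure} of $\eta$,
\[
\bb Q_1(\eta) := \sum_{j=1}^n M(S_j)\, \eta(X_j) = \bb E[\eta(Z^*) \mid X_1,\ldots,X_n].
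\]

\begin{theorem}
\label{thm:known}
If Assumptions \ref{as:ratio} and \ref{as:moment} hold, then $\|\bb Q_1(\eta) - G\|_2 \to 0$ as $n \to \infty$.
\end{theorem}

{\bf Unknown $M$, noiseless $Y$.} Here $\hat G$ equals $\tilde G := \frac 1m \sum_{i=1}^m \eta(Z_i^*)$.

\begin{theorem}
\label{thm:noiseless}
If Assumptions \ref{as:ratio} and \ref{as:moment} hold, then $\|\tilde G - G\|_2 \to 0$ as $n,m \to \infty$.
\end{theorem}

{\bf Unknown $M$, noisy $Y$.} Now $Y_j = \eta(X_j) + \epsilon_j$. Given all covariates, the $\epsilon_j$ are independent and centered.

\begin{theorem}
\label{thm:noisy}
If Assumptions \ref{as:ratio} and \ref{as:moment} hold and the $\epsilon_j$ have conditional variance at most $V < \infty$, then $\|\hat G - G\|_2 \to 0$ as $n,m \to \infty$.
\end{theorem}

No relation between $n$ and $m$ is required. These statements contain Theorems 1--3 of \cite{sharpnack}, where the third is restricted to $q_0 = q_1 = 2$.

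\subsection{Relation to prior work}

Abadie and Imbens \cite{abadie} developed the large sample theory of matching under smoothness and overlap conditions. We use their split of the error into sampling, matching and noise terms. Later work relates the matching weights to the density ratio \cite{lin} and gives rates for smooth regression functions, on compact supports \cite{portier} and on unbounded ones \cite{viel}. We know of no proof of consistency under Assumptions \ref{as:ratio} and \ref{as:moment} other than that of \cite{sharpnack}.

Our tools come from nearest neighbor regression. The convergence $Z^* \to Z$ is due to Cover and Hart \cite{cover}. Lemma \ref{lem:stone} and its proof by exchangeability are due to Stone \cite{stone}; we use the standard packing bound in place of his cones. Lemma \ref{lem:match} follows Stone's method of approximating by continuous functions. For $M = N$ it is well known; see \cite[Lemma 10.2]{biau}, \cite[Problem 6.3]{gkkw} and, for metric spaces, \cite[Corollary 5]{gpww}. The passage from $N$ to $M$ by H\"older's inequality is taken from \cite{sharpnack}, where it is also remarked that the bias bound gives $L_1$ convergence.

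That two units rarely share a match is also a familiar idea. Ferman \cite[Lemma A.3]{ferman} uses it to obtain asymptotic independence for a fixed number of treated units, in a setting with compact supports and regular densities. Our contribution is to show that these elementary facts suffice for Theorems \ref{thm:known}--\ref{thm:noisy}.

\section{Measure of Voronoi cells}
\label{sec:cells}

We need two facts about the cells, and both are easiest to prove as statements about matches. Let $X_0 \sim N$ be independent of the data. The first fact bounds $\bb E \sum_j N(S_j) h(X_j) = \bb E\, h(X_0^*)$.

\begin{lemma}[Stone's inequality]
\label{lem:stone}
For every $n$ and every Borel function $h \ge 0$,
\[
\bb E\, h(X_0^*) \le 3^p\, \bb E\, h(X_0).
\]
\end{lemma}

\begin{proof}
The points $X_0,\ldots,X_n$ are almost surely distinct. Write $i \to j$ if $X_j$ is a closest point to $X_i$ among the other $n$ points. If $i \to 0$ and $j \to 0$ with $i \ne j$, then $X_iX_j$ is a longest side of the (possibly flat) triangle $X_0X_iX_j$, so the angle at $X_0$ is at least $60^\circ$. The unit vectors pointing from $X_0$ to the $X_j$ with $j \to 0$ are therefore at least $1$ apart. Open balls of radius $1/2$ about these vectors are disjoint and lie in a ball of radius $3/2$, so by volume there are at most $3^p$ of them. Exchanging $X_0$ and $X_j$ in the $j$th term below,
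\[
\bb E\, h(X_0^*) \le \sum_{j=1}^n \bb E\big[h(X_j) \one\{0 \to j\}\big] = \sum_{j=1}^n \bb E\big[h(X_0) \one\{j \to 0\}\big] \le 3^p\, \bb E\, h(X_0). \qedhere
\]
\end{proof}

The second fact concerns $\bb E \sum_j M^2(S_j)$, which is the probability of a shared match,
\[
c_n := \bb P\{J(Z_1) = J(Z_2)\}.
\]

\begin{lemma}
\label{lem:shared}
If $M \ll N$, then $Z^* \to Z$ almost surely and $c_n \to 0$ as $n \to \infty$.
\end{lemma}

\begin{proof}
Since $M \ll N$, the point $Z$ lies almost surely in the support of $N$. Given such a $Z$, each ball $B(Z,1/k)$ has positive $N$-measure, so it almost surely contains one of $X_1,X_2,\ldots$. Hence $Z^* \to Z$.

Since $N$ has no atoms, neither does $M$, and so $Z_1 \ne Z_2$ almost surely. Thus $Z_1^*$ and $Z_2^*$ have different limits and differ for all large $n$. Bounded convergence gives $c_n \to 0$.
\end{proof}

\section{Proof of $L_2$-consistency}
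\label{sec:proof}

We first treat the error of a single match,
\[
d_n(\eta) := \|\eta(Z^*) - \eta(Z)\|_2 .
\]

\begin{lemma}
\label{lem:match}
If Assumptions \ref{as:ratio} and \ref{as:moment} hold, then $d_n(\eta) \to 0$.
\end{lemma}

\begin{proof}
Both $Z$ and $X_0$ are independent of $X_1,\ldots,X_n$, so for any Borel $h$,
\begin{equation}
\label{eq:change}
d_n(h)^2 = \bb E\big[f(X_0)\, (h(X_0^*) - h(X_0))^2\big].
\end{equation}
Suppose that $q_1 < \infty$. By H\"older's inequality and Lemma \ref{lem:stone} applied to $|h|^{2q_1}$,
\[
d_n(h) \le \|f\|_{q_0}^{1/2}\, \|h(X_0^*) - h(X_0)\|_{2q_1} \le K \|h\|_{2q_1}, \qquad K := (3^p+1)\|f\|_{q_0}^{1/2}.
\]
If $g$ is bounded and continuous, then $d_n(g) \to 0$ by Lemma \ref{lem:shared} and bounded convergence. As $d_n(\eta) \le d_n(g) + d_n(\eta - g)$, we get
\[
\limsup_{n \to \infty} d_n(\eta) \le K \|\eta - g\|_{2q_1}.
\]
Such $g$ are dense in $L_{2q_1}(N)$, so $d_n(\eta) \to 0$.

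If $q_1 = \infty$, the case just proved, with $M = N$ and $q_1 = 1$, shows that $\eta(X_0^*) \to \eta(X_0)$ in probability. For $h = \eta$ the integrand in \eqref{eq:change} is almost surely at most $4\|\eta\|_\infty^2 f(X_0)$, so dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}]
We have $\bb Q_1(\eta) - G = \bb E[\eta(Z^*) - \eta(Z) \mid X_1,\ldots,X_n]$. By Jensen's inequality, $\|\bb Q_1(\eta) - G\|_2 \le d_n(\eta) \to 0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noiseless}]
Write
\[
\tilde G - G = \frac 1m \sum_{i=1}^m \big(\eta(Z_i^*) - \eta(Z_i)\big) + \frac 1m \sum_{i=1}^m \big(\eta(Z_i) - G\big).
\]
Each term of the first sum has $L_2$ norm $d_n(\eta)$, and the terms of the second are iid and centered. By the triangle inequality,
\[
\|\tilde G - G\|_2 \le d_n(\eta) + \sqrt{\bb V(\eta(Z))/m} \to 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noisy}]
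We have $\hat G - \tilde G = \frac 1m \sum_i \epsilon_{J(Z_i)}$. Given all covariates, the mean of $\epsilon_{J(Z_i)} \epsilon_{J(Z_k)}$ is zero if $J(Z_i) \ne J(Z_k)$ and at most $V$ otherwise. By Lemma \ref{lem:shared},
\[
\|\hat G - \tilde G\|_2^2 \le \frac{V}{m^2} \sum_{i,k=1}^m \bb P\{J(Z_i) = J(Z_k)\} \le V\Big(\frac 1m + c_n\Big) \to 0.
\]
Theorem \ref{thm:noiseless} now gives the result.
\end{proof}

\section{A closer look at the proof and its assumptions}

The proof of the main results is complete. We now compare it with the original and locate its use of finite dimension.

\subsection{Comparison to the original proof}

{\bf Comparing the arguments.} Table \ref{tab:compare} sets the two proofs side by side. From outside we use only standard measure theory: the inequalities of H\"older, Jensen and Minkowski, dominated convergence, the full measure of the support, and the density of bounded continuous functions in $L_r(N)$ for $r < \infty$. We do not recover the limit $n \bb E[M(S_1) \mid X_1 = x] \to f(x)$ of \cite{sharpnack}. That limit explains how NNM relates to inverse probability weighting, but consistency does not depend on it.

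\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.14\textwidth}p{0.45\textwidth}p{0.29\textwidth}}
\toprule
Step & In \cite{sharpnack} & Here \\
\midrule
One match & Stone's lemma and convergence lemmas, quoted from \cite{biau} & Proved in full (Lemmas \ref{lem:stone}--\ref{lem:match}) \\
\addlinespace
Theorem \ref{thm:known} & Bias bound, Efron--Stein inequality, comparison of first and second neighbors & Jensen's inequality \\
\addlinespace
Theorem \ref{thm:noiseless} & Multinomial covariances, bias bound for $\eta^2$ & Triangle inequality \\
\addlinespace
Theorem \ref{thm:noisy} & $\sigma$-porous sets, Lebesgue differentiation, pointwise second moment of a cell, exchange of limit and integral & Sequences with distinct limits eventually differ \\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab:compare}
\end{table}

{\bf Example with infinite chi-square divergence.} The restriction $q_0 = 2$ arises in \cite{sharpnack} because the argument there aims at $\limsup n c_n \le 2\|f\|_2^2$, whereas $c_n \to 0$ is enough. The difference matters in the Gaussian example of that paper, where $N$ and $M$ are centered normal laws with variances $1$ and $2.1$, and $\eta(x) = x^2$. Then $f(x) \propto \exp(11x^2/42)$, so $\|f\|_{q_0} < \infty$ exactly when $q_0 < 21/11$. This excludes $q_0 = 2$, but Theorem \ref{thm:noisy} applies with $q_0 = 3/2$ and $q_1 = 3$.

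\subsection{Extension to separable metric spaces}

Sharpnack lists the convergence $\bb E\sum_j M^2(S_j) \to 0$ among the obstacles to leaving $\bb R^p$. The proof of Lemma \ref{lem:shared} works in every separable metric space, so this obstacle disappears. Dimension enters only through Lemma \ref{lem:stone}, and up to its constant that lemma is forced by the theorems. The following statement is the analogue for matching of the necessity part of Stone's theorem \cite{stone}. It is proved in the appendix.

\begin{proposition}
\label{prop:metric}
Let $N$ be an atomless Borel probability measure on a separable metric space. The following are equivalent.
\begin{enumerate}
\item[(1)] There is a $C < \infty$ such that $\bb E\, h(X_0^*) \le C\, \bb E\, h(X_0)$ for all $n$ and all Borel $h \ge 0$.
\item[(2)] Theorems \ref{thm:known}--\ref{thm:noisy} hold for this $N$ and all conjugate $q_0,q_1 \in [1,\infty]$.
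\end{enumerate}
\end{proposition}

Gy\"orfi, Pestov, Walk and Weiss \cite{gpww} study this type of condition for $k$-NN regression, and relate it to the Nagata dimension of the space.

\section{Application to missing data problems}

In the applications of \cite{sharpnack}, the response may be a nonlinear function of a database record or the loss of a predictor under covariate shift. Such a response need not have bounded conditional variance. The same lemmas cover it under a single moment condition, as we show in the appendix.

\begin{corollary}
\label{cor:moment}
Let $q_1 < \infty$. If Assumption \ref{as:ratio} holds and $\bb E|Y_1|^{2q_1} < \infty$, then $\|\hat G - G\|_2 \to 0$ as $n,m \to \infty$.
\end{corollary}

\appendix

\section{Proofs of the extensions}

Neither proof is needed for Theorems \ref{thm:known}--\ref{thm:noisy}.

\begin{proof}[Proof of Proposition \ref{prop:metric}]
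Assume (1). In a separable metric space the support of $N$ has full measure, and bounded continuous functions are dense in $L_r(N)$ for $r < \infty$. So Lemma \ref{lem:shared} and Section \ref{sec:proof} apply as written, with $C \ge 1$ in place of $3^p$.

Assume (2), and take $M = N$, $q_0 = \infty$ and $q_1 = 1$. The linear functional $\Lambda_n h := \bb E\, h(Z^*)$ on $L_1(N)$ is bounded for each $n$, since $|h(Z^*)| \le \sum_{j=1}^n |h(X_j)|$. Fix $h \in L_1(N)$ and apply Theorem \ref{thm:noiseless} to $\eta = |h|^{1/2}$. There is an $m$ such that $\|\tilde G\|_2 \le G + 1$ for this $m$ and all large $n$. Since $0 \le \eta(Z^*) \le m \tilde G$, we get $|\Lambda_n h| \le m^2 (G+1)^2$ for those $n$. Thus $\sup_n |\Lambda_n h| < \infty$ for every $h \in L_1(N)$, and the uniform boundedness principle gives (1).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:moment}]
Let $\sigma^2(x) = \bb V(Y_1 \mid X_1 = x)$. By Jensen's inequality, $\eta$ and $\sigma$ both lie in $L_{2q_1}(N)$. Hence Theorem \ref{thm:noiseless} applies, and Lemma \ref{lem:match} for $\sigma$ shows that $\sigma^2(Z^*) \to \sigma^2(Z)$ in $L_1$. Put $\xi = 1/m + \one\{J(Z_1) = J(Z_2)\}$. Expanding the square as in the proof of Theorem \ref{thm:noisy},
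\[
\|\hat G - \tilde G\|_2^2 \le \bb E[\sigma^2(Z^*)\, \xi] \le 2\,\|\sigma^2(Z^*) - \sigma^2(Z)\|_1 + \bb E[\sigma^2(Z)\, \xi].
\]
The last term tends to zero by dominated convergence, because $\xi \le 2$ and $\xi \to 0$ in probability by Lemma \ref{lem:shared}.
\end{proof}

\end{document}
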